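\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{The Price of Scale-Free Prediction Against an Arbitrary Class of Expert Selection Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a forecaster can lose by not knowing the scale of the losses. For an arbitrary class of expert selection strategies over $T$ rounds, we compare the regret of an algorithm that knows nothing about the losses with the minimax regret of one that is told the loss range of every round in advance. We show that the optimal ratio, in the worst case over classes, is $T^{1/6}$ up to logarithmic factors. The upper bound is attained by a translation and scale invariant algorithm, for every class and every real loss sequence. The lower bound needs only two experts and ranges in $\{0,1\}$, and it holds even if each range is announced at the start of its round. The main tool is a single small net that approximates a set under all weightings of its coordinates. We also find the same exponent in two other problems. For martingales that move along $N$ fixed directions of a Banach space, the worst decoupling constant is $N^{1/6+o(1)}$. So is the best ratio of online regret to empirical Rademacher complexity that can be guaranteed for all function classes on $N$ points.
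\end{abstract}

\section{Introduction}\label{sec:intro}
Prediction with expert advice is a basic model of sequential decision making without statistical assumptions \cite{littlestone,cesabook}. In each of $T$ rounds, a forecaster distributes its trust over $M$ experts and then observes their losses. It is judged by its regret, which is its excess loss over the best strategy in a competition class. Depending on the application, this class may consist of the fixed experts, the sequences with few switches \cite{herbster}, the sequences accepted by an automaton \cite{mohri}, or any other set of expert sequences.

The classical algorithms are tuned to a known loss range. Against fixed experts, this knowledge turned out to be unnecessary. The algorithms of \cite{cesa2007,adahedge,orabona} are unaffected by a rescaling of the losses and still attain the minimax rate. Later work refined such second order bounds in several directions \cite{mhammedi,freund2026}. Gokcesu and Gokcesu \cite{gokcesu} carried translation and scale invariance over to a generic competition class, with the aim of a regret that reflects how hard the competition is to learn. If $d_t$ is the loss range in round $t$, their framework guarantees a regret of order $W\max_td_t+(W\sum_td_t^2)^{1/2}$, where the complexity $W$ is at least the logarithm of the number of strategies.

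For a general class, however, the hardness depends on \emph{where} the large ranges fall. Its exact measure is the minimax regret $R^*(d)$ of a forecaster that is told $d=(d_1,\ldots,d_T)$ beforehand. For two experts, $R^*(d)$ is a weighted Rademacher average \cite{cover,cesa1999}. The bound above can be far from it: for the class of all binary sequences and $d=(1,0,\ldots,0)$, we have $R^*(d)=1/2$ while $W$ is of order $T$. This raises the question of how close a scale-free algorithm can come to $R^*(d)$ for all $d$ at once.

The closest earlier work is that of Foster, Rakhlin and Sridharan \cite{zigzag}. They ask for the smallest multiple of the empirical Rademacher complexity that bounds the regret on every sequence. They tie it to decoupling inequalities for martingales (see also \cite{cox}) and obtain scale-free algorithms for unit balls in UMD spaces. For an arbitrary class of strategies, we know only of two elementary bounds. Following any one strategy of the class has regret $O(\sqrt T)R^*(d)$, and binary search over thresholds shows that a factor of order $\sqrt{\log T}$ can be necessary.

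We show that the answer is $T^{1/6}$, up to logarithmic factors. Thus scale-freeness can have a polynomial price, but this price is always far below $\sqrt T$. The same argument answers the question of \cite{zigzag}, up to logarithmic factors, in the worst case over function classes on a finite domain.

The proofs use several known ideas. The lower bound is built on a random tree code \cite{schulman}. The passage from regret to martingales is the minimax and symmetrization argument of \cite{rst}. Resampling from a posterior and discarding the observations of small likelihood is the planting trick, as used in \cite{spread}. Turning weak approximations into strong ones by minimax and medians comes from sample compression \cite{moran,hks}. We also use the disambiguation bound of \cite{ahhm}. The main new ingredients are Lemmas \ref{lem:post} and \ref{lem:net}, which give a form of Sudakov's inequality that holds for all weightings simultaneously.

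Section \ref{sec:problem} defines the price of scale-freeness, and Section \ref{sec:method} constructs the algorithm. Section \ref{sec:regret} states the lemmas and the main results. Section \ref{sec:example} presents a class for which the upper bound is tight, and Section \ref{sec:conc} concludes. The longer proofs are collected in the appendices.

\section{Problem Description}\label{sec:problem}
There are $M\geq2$ experts and $T$ rounds, and we write $[n]=\{1,\ldots,n\}$. In round $t$, the algorithm chooses a probability vector $p_t$ on $[M]$ as a function of the earlier losses, and draws an expert from it. It then observes the loss vector $l_t=[l_{t,1},\ldots,l_{t,M}]\in\R^M$, which is arbitrary.

A strategy is a sequence $S=[s_1,\ldots,s_T]\in[M]^T$. The competition class is a nonempty set $\cS\subseteq[M]^T$, known to the algorithm. The expected regret on the loss sequence $l=(l_1,\ldots,l_T)$ is
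\begin{align}
R(l)\triangleq\sum_{t=1}^T\langle p_t,l_t\rangle-\min_{S\in\cS}\sum_{t=1}^Tl_{t,s_t}.
\end{align}
The \emph{profile} of $l$ is the vector $d(l)\in\R_+^T$ of the ranges $d_t\triangleq\max_ml_{t,m}-\min_ml_{t,m}$. The minimax regret with a known profile is
\begin{align}
R^*(d)\triangleq\inf_{\text{algorithms}}\ \sup_{l:\,d(l)\leq d}R(l),
\end{align}
where the inequality is coordinatewise and the algorithm may depend on $d$.

The \emph{price} $\Pi(\cS)$ is the infimum of the numbers $\rho\geq0$ for which a single algorithm satisfies
\begin{align}
R(l)\leq\rho\,R^*(d(l))\qquad\text{for every loss sequence }l.
\end{align}
We wish to determine
\begin{align}
\Pi(T,M)\triangleq\max_{\emptyset\neq\cS\subseteq[M]^T}\Pi(\cS).
\end{align}

\section{Methodology}\label{sec:method}
In a round where all strategies select the same expert, we select it too and ignore the losses. Such a round contributes no regret, so for the upper bound we may assume that there is none.

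We first replace $R^*$ by a simpler quantity. Throughout, $\eps_1,\eps_2,\ldots$ are independent uniform signs. For a nonempty $F\subseteq[0,1]^T$ and $d\in\R_+^T$, let
\begin{align}
b_F(d)\triangleq\E\sup_{f\in F}\sum_{t=1}^T\eps_td_tf_t.
\end{align}
This expression is convex in $d$ and even in each $d_t$. Hence it is nondecreasing on $\R_+^T$.

Let $B\triangleq\lceil\log_2M\rceil$, and fix an injective code $c:[M]\to\{0,1\}^B$ with coordinates $c_1,\ldots,c_B$. We define
\begin{align}
F^{(i)}\triangleq\{(c_i(s_1),\ldots,c_i(s_T)):S\in\cS\},\qquad b(d)\triangleq\max_{i\in[B]}b_{F^{(i)}}(d).\label{eq:b}
\end{align}
The function $b$ is convex, positively homogeneous and nondecreasing. Since two strategies disagree in each round, $b(e_t)=1/2$ for every coordinate vector $e_t$. Moreover, the random losses $l_{t,m}=-\eps_td_tc_i(m)$ have profile at most $d$, and they give every algorithm the mean regret $b_{F^{(i)}}(d)$. Therefore
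\begin{align}
\tfrac12\|d\|_\infty\leq b(d)\leq R^*(d).\label{eq:sandwich}
\end{align}

Next, we consider a game in which the profile is unknown but has budget $b(d)\leq1$. Call $l_{1:t}=(l_1,\ldots,l_t)$ \emph{admissible} if $\min_ml_{s,m}=0$ for all $s\leq t$ and $b(d_1,\ldots,d_t,0,\ldots,0)\leq1$. Admissible losses lie in $[0,2]$, and appending a zero vector preserves admissibility. We define the values of the game by
\begin{align}
\Phi_T(l_{1:T})&\triangleq-\min_{S\in\cS}\sum_{t=1}^Tl_{t,s_t},\\
\Phi_{t-1}(l_{1:t-1})&\triangleq\min_p\ \sup_{l_t:\ l_{1:t}\text{ admissible}}\big\{\langle p,l_t\rangle+\Phi_t(l_{1:t})\big\},\label{eq:value}
\end{align}
where $p$ ranges over the probability simplex. The minimum is attained by compactness and lower semicontinuity, and we fix a minimizer $p^*_t(l_{1:t-1})$. By telescoping, these minimizers have regret at most $\Phi_0$ on every admissible sequence. In particular, $\Phi_0\geq0$.

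Algorithm \ref{alg:main} plays this game on rescaled losses, and restarts with a larger budget whenever the current one is exceeded. Its probabilities do not change when each $l_{t,m}$ is replaced by $al_{t,m}+\mu_t$, for any $a>0$ and any real $\mu_t$.

\begin{algorithm}[!t]
\caption{Scale-Free Selection Against an Arbitrary Class}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\theta=0$ and $\tau=0$
\FOR{$t=1$ \TO $T$}
\IF{$\theta=0$}
\STATE Let $p_t$ be uniform
\ELSE
\STATE Let $\hat l_s=0$ for $s\leq\tau$, and $\hat l_{s,m}=(l_{s,m}-\min_{m'}l_{s,m'})/\theta$ for $\tau<s<t$
\STATE Let $p_t=p^*_t(\hat l_{1:t-1})$
\ENDIF
\STATE Draw an expert from $p_t$, observe $l_t$, and compute $b_t=b(d_1,\ldots,d_t,0,\ldots,0)$
\IF{$b_t>\theta$}
\STATE Set $\theta=2b_t$ and $\tau=t$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The difficulty lies in bounding $\Phi_0$. With a known profile, one would approximate the class by nets in the metric weighted by $d$. Here the adversary builds this metric as the game proceeds, so the nets must be chosen before it is known.

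\section{Regret Analysis}\label{sec:regret}
We first fix the notation, then construct the nets, and finally derive the regret bounds.

\subsection{Notation and Definitions}\label{sec:not}
\begin{enumerate}
\item $C$ is a universal constant whose value may change between occurrences, and $\log$ is the natural logarithm.
\item $x\lesssim y$ means $x\leq C(\log3T)^Cy$.
\item $\|u\|_d^2\triangleq\sum_td_t^2|u_t|^2$, where $|u_t|$ is the Euclidean norm if $u_t$ is a vector.
\item $Pg\triangleq\sum_tP(t)g(t)$ for a distribution $P$ and a function $g$ on $[T]$.
\item $\cD$ consists of $0$ and the powers of two in $(\frac1{2T},2]$. Thus $|\cD|\lesssim1$, and every $x\in[\frac1T,2]$ satisfies $\alpha\leq x<2\alpha$ for some $\alpha\in\cD$.
\item The random objects in the statements of the lemmas take finitely many values.
\end{enumerate}

We use three standard facts \cite{ledoux,szarek}. Here $A\subset\R^T$ is finite, and $\mathrm{Rad}(A)\triangleq\E\max_{a\in A}\sum_t\eps_ta_t$.
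\begin{itemize}
\item \emph{Contraction.} If each $\varphi_t:\R\to\R$ is $\kappa$-Lipschitz, then $\E\max_{a\in A}\sum_t\eps_t\varphi_t(a_t)\leq\kappa\,\mathrm{Rad}(A)$.
\item \emph{Khintchine's inequality.} $\E|\sum_t\eps_ta_t|\geq\|a\|_2/\sqrt2$. Restricting the supremum in $b_F$ to two elements gives
\begin{align}
\|f-f'\|_d^2\leq8\,b_F(d)^2\qquad(f,f'\in F).\label{eq:diam}
\end{align}
\item \emph{Sudakov's inequality.} For $r>0$, there is a Euclidean $r$-net $\mathcal N\subseteq A$ of $A$ with
\begin{align}
\log|\mathcal N|\leq C\log(3T)\,\mathrm{Rad}(A)^2/r^2.\label{eq:sudakov}
\end{align}
This follows from the Gaussian version, since by contraction the Gaussian width of $A$ is at most $\sqrt{2\log2T}\,\mathrm{Rad}(A)$.
\end{itemize}

\subsection{Useful Lemmas}
The first lemma concerns the following experiment. Let $X$ be a random element of a finite set $\cX$. Each $x\in\cX$ has a distribution $P_x$ on $[T]$ and a labeling $y_x:[T]\to\cY$, where $\cY$ is finite. Each pair $x,x'$ has an error function $g_{x,x'}:[T]\to[0,1]$. We assume that, for some $\beta>0$,
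\begin{align}
g_{x,x'}(t)=0\ \text{ whenever }y_x(t)=y_{x'}(t),\qquad\mathrm{Rad}(\{g_{x,x'}:x'\in\cX\})\leq\beta\ \text{ for all }x.\label{eq:assume}
\end{align}
Given $X$, we draw $t_1,\ldots,t_n$ independently from $P_X$ and reveal $z_i=(t_i,y_X(t_i))$. We also reveal side information $V$, which is conditionally independent of this sample given $X$. Finally, we draw a fresh $X'$ from the conditional law of $X$ given $(z_1,\ldots,z_n,V)$.

\begin{lemma}\label{lem:post}
In this experiment, the following hold.
\begin{enumerate}
\item[(a)] $\E\,P_Xg_{X,X'}\leq4\sqrt{\beta/n}$.
\item[(b)] If $P_x(t)\leq1/K$ for all $x$ and $t$, then for every $\delta\in(0,1)$,
\begin{align*}
\E\,P_Xg_{X,X'}\leq3\delta+C\sqrt{\frac{\beta^2T}{K^2n}\cdot\frac{|\cY|\log3T}{\delta^3}}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:post}.
\end{proof}

Part (a) holds for any $X'$ that is consistent with the sample. Part (b) uses the fact that $X'$ comes from the posterior, which prevents the sample from concentrating on a small exceptional set determined by $X$ and $X'$. Together, the two parts yield the nets that we need.

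\begin{lemma}\label{lem:net}
Let $F\subseteq[0,1]^T$ be nonempty with $|F|\leq(T+1)^T$, and let $k\in[1,T]$. There is a set $\cH\subseteq[0,1]^T$ with $\log|\cH|\lesssim k$ such that, for every $d\in\R_+^T$ and every $f\in F$,
\begin{align*}
\min_{h\in\cH}\|f-h\|_d^2\leq17\,\frac{\sqrt T}{k^{3/2}}\,\max\big\{b_F(d),\tfrac12\|d\|_\infty\big\}^2.
\end{align*}
If $F\subseteq\{0,1\}^T$, then $\cH\subseteq\{0,1\}^T$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:net}.
\end{proof}

For one fixed $d$, \eqref{eq:sudakov} gives a net of this size with radius $b_F(d)/\sqrt k$. Lemma \ref{lem:net} serves all $d$ at the cost of a factor $(T/k)^{1/4}$ in the radius. It improves on the trivial bound \eqref{eq:diam} from $k\approx T^{1/3}$ onward. The square root of this threshold is the factor in the next lemma.

\begin{lemma}\label{lem:chain}
Let $\mathcal V=\{0,1\}^B$, or let $\mathcal V=[0,1]$ and $B=1$. Let $F\subseteq\mathcal V^T$ be nonempty, and suppose that each of its coordinate projections $F^{(1)},\ldots,F^{(B)}\subseteq[0,1]^T$ has at most $(T+1)^T$ elements. Let $d\in\R_+^T$ be random, and let $G(u)$, $u\in\mathcal V^T$, be centered random variables such that
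\begin{align}
\E\exp\Big(\lambda\big(G(u)-G(u')\big)-\frac{\lambda^2}2\|u-u'\|_d^2\Big)\leq1\label{eq:subg}
\end{align}
for all $u,u'$ and $\lambda>0$. If the random variable $\beta$ satisfies $\beta\geq\frac12\|d\|_\infty$ and $\beta\geq b_{F^{(i)}}(d)$ for all $i$, then
\begin{align*}
\E\max_{f\in F}G(f)\lesssim B\,T^{1/6}\sqrt{\E\beta^2}.
\end{align*}
\end{lemma}
\begin{proof}
See Appendix \ref{app:chain}.
\end{proof}

One obstacle remains. The range $d_t$ is revealed only after we play, so the adversary can threaten a large loss and rarely deliver it. After symmetrization, these threats appear as a second profile $d'$, which is not bound by the budget. We show that it nearly respects the budget anyway.

\begin{lemma}\label{lem:ghost}
Let $b:\R_+^T\to\R_+$ be convex, positively homogeneous and nondecreasing, with $b(e_t)=1/2$ for all $t$. Let $(d_t,d'_t)_{t\leq T}$ be a nonnegative adapted process in which $d_t$ and $d_t'$ are independent and identically distributed given the past. If $b(d)\leq1$ almost surely, then $\E\,b(d')^2\lesssim1$.
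\end{lemma}
\begin{proof}
See Appendix \ref{app:ghost}.
\end{proof}

Lemmas \ref{lem:chain} and \ref{lem:ghost} bound the value of the budgeted game.

\begin{lemma}\label{lem:value}
For every competition class, $\Phi_0\lesssim B\,T^{1/6}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:value}.
\end{proof}

\subsection{Performance Results}
Summing over the restarts gives the regret bound.

\begin{theorem}\label{thm:upper}
For every nonempty $\cS\subseteq[M]^T$ and every real loss sequence $l$, Algorithm \ref{alg:main} satisfies
\begin{align*}
R(l)\leq C\,T^{1/6}(\log3T)^C\log M\cdot R^*(d(l)).
\end{align*}
\end{theorem}
\begin{proof}
See Appendix \ref{app:upper}.
\end{proof}

The exponent cannot be improved, which gives our main result.

\begin{theorem}\label{thm:main}
For all $T\geq1$ and $M\geq2$,
\begin{align*}
\frac{T^{1/6}}{28}\leq\Pi(T,M)\leq C\,T^{1/6}(\log3T)^C\log M.
\end{align*}
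\end{theorem}
\begin{proof}
Combine Theorem \ref{thm:upper} with Theorem \ref{thm:lower} in Section \ref{sec:example}.
\end{proof}

Since Lemma \ref{lem:net} allows real values, it also gives a decoupling inequality that holds in every Banach space. Its constant depends only on the number of directions in which the martingale moves.

\begin{corollary}\label{cor:dec}
Let $\rho_N$ be the least constant such that
\begin{align*}
\E\Big\|\sum_{s=1}^n\eps_sa_sv_{t_s}\Big\|\leq\rho_N\,\E\Big\|\sum_{s=1}^n\eps'_sa_sv_{t_s}\Big\|
\end{align*}
for all vectors $v_1,\ldots,v_N$ in any real Banach space, all $n$, and all $(a_s,t_s)\in\R\times[N]$ that are functions of $\eps_1,\ldots,\eps_{s-1}$. Here $\eps'$ is an independent copy of $\eps$. Then
\begin{align*}
N^{1/6}/28\leq\rho_N\leq C\,N^{1/6}(\log3N)^C.
\end{align*}
\end{corollary}
\begin{proof}
See Appendix \ref{app:dec}.
\end{proof}

Now consider the supervised setting of \cite{zigzag}. In round $s\leq n$, the learner sees a point $x_s$, predicts $\hat y_s\in\R$, and then receives a convex $1$-Lipschitz loss function.

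\begin{corollary}\label{cor:sup}
For every bounded class $\mathcal F$ of real functions on a domain of $N$ points and every horizon $n$, some algorithm has regret at most
\begin{align*}
C\,N^{1/6}(\log3N)^C\ \E\sup_{f\in\mathcal F}\sum_{s=1}^n\eps_sf(x_s)
\end{align*}
against $\mathcal F$ on every sequence. For some binary class and horizon, no algorithm achieves this with a factor smaller than $N^{1/6}/28$, even for linear losses.
\end{corollary}
\begin{proof}
See Appendix \ref{app:sup}.
\end{proof}

\section{Example Application}\label{sec:example}
We now construct a class on which Algorithm \ref{alg:main} is optimal up to logarithmic factors. The idea is to let the positions of the later nonzero ranges encode the earlier outcomes. A forecaster that knows the profile can then read off a good strategy, and an error correcting code ensures that no other strategy does much better.

Let $k=\lfloor T^{1/3}\rfloor$. We label the first $k^3$ rounds by the triples $(j,i,a)\in[k]^3$ in lexicographic order, and call $j$ the \emph{stage}. To each binary word $v$ of length less than $k$, we attach a map $a_v:[k]\to[k]$. For $u\in\{0,1\}^k$, we write $u_{<j}=(u_1,\ldots,u_{j-1})$ and define
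\begin{align}
A^u_j\triangleq\{(j,i,a_{u_{<j}}(i)):i\in[k]\},\qquad A^u\triangleq\bigcup_{j=1}^kA^u_j.
\end{align}
The strategy $S^u$ selects expert $2$ on each block $A_j^u$ with $u_j=1$, and expert $1$ in all other rounds. Let $f^u\in\{0,1\}^T$ indicate the rounds in which it selects expert $2$. The competition class is $\cS=\{S^u:u\in\{0,1\}^k\}$.

\begin{lemma}\label{lem:code}
The maps $a_v$ can be chosen so that, whenever $u$ and $u'$ first differ in position $j^*$,
\begin{align*}
\sum_{j>j^*}|A^u_j\cap A^{u'}_j|\leq4k.
\end{align*}
\end{lemma}
\begin{proof}
Choose all values $a_v(i)$ independently and uniformly. For $j>j^*$, the words $u_{<j}$ and $u'_{<j}$ differ. Hence the sum is a binomial variable $Y$ with at most $k^2$ trials and success probability $1/k$. We get $\Prb(Y>4k)\leq e^{-4k}\E e^Y\leq e^{(e-5)k}<4^{-k}$. There are fewer than $4^k$ pairs, so a union bound finishes the proof.
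\end{proof}

We fix such a choice. Knowing the profile then keeps the regret of order $k$.

\begin{lemma}\label{lem:oracle}
For every $u$, we have $\E\max_{u'}|\sum_{t\in A^u}\eps_tf^{u'}_t|\leq7k$ and $R^*(\mathbf 1_{A^u})\leq7k$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:oracle}.
\end{proof}

\begin{theorem}\label{thm:lower}
For this class and every $M\geq2$, we have $\Pi(\cS)\geq T^{1/6}/28$.
\end{theorem}
\begin{proof}
We generate $u$ and the losses stage by stage. At the start of stage $j$, the word $u_{<j}$ is known, and hence so is $A_j^u$. We set $l_{t,2}=-\eps_t$ for $t\in A_j^u$, and we set all other losses to zero. We then let $u_j=1$ exactly when $\sum_{t\in A^u_j}\eps_t>0$.

Every algorithm has mean loss zero. By Khintchine's inequality, the mean gain of $S^u$ is
\begin{align}
\E\sum_{t\in A^u}\eps_tf^u_t=\sum_{j=1}^k\E\Big(\sum_{t\in A_j^u}\eps_t\Big)_+\geq\frac{k^{3/2}}{\sqrt8}.\label{eq:gain}
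\end{align}
So every algorithm has $R(l)\geq k^{3/2}/\sqrt8$ on one of these loss sequences. Its profile is $\mathbf 1_{A^u}$ for some $u$, so $R^*(d(l))\leq7k$. Since $k\geq T^{1/3}/2$, we obtain $\Pi(\cS)\geq\sqrt k/(7\sqrt8)\geq T^{1/6}/28$.
\end{proof}

\begin{remark}
Every profile in this proof has exactly $k^2$ ones and is zero elsewhere. Moreover, $d_t$ is determined by the earlier losses. Thus the lower bound also applies to an algorithm that knows the multiset of ranges in advance and is told $d_t$ at the start of round $t$.
\end{remark}

\section{Conclusion}\label{sec:conc}
Against every class of expert selection strategies, a translation and scale invariant algorithm comes within a factor $T^{1/6}$, up to logarithms, of the best forecaster that knows all the loss ranges. For some classes, no algorithm does better. The same exponent governs decoupling along finitely many directions and adaptation to the empirical Rademacher complexity on a finite domain. These results describe which regret is attainable, and we make no claim of computational efficiency for Algorithm \ref{alg:main}. We have not optimized the power of $\log T$, and we do not know whether the factor $\log M$ is needed.

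\appendices

\section{Proof of Lemma \ref{lem:post}}\label{app:post}
Let $\hat P$ be the empirical distribution of $t_1,\ldots,t_n$. The posterior is supported on elements whose labels agree with the revealed ones. Hence $g_{X,X'}(t_i)=0$ for all $i$, almost surely.

\emph{Part (a).} Since $\hat Pg_{X,X'}=0$, symmetrization conditionally on $X$ gives
\begin{align*}
\E\,P_Xg_{X,X'}\leq\E\max_{x'}(P_X-\hat P)g_{X,x'}\leq\frac2n\,\E\max_{x'}\sum_{t=1}^T\zeta_tg_{X,x'}(t),\qquad\zeta_t\triangleq\sum_{i:\,t_i=t}\eps_i.
\end{align*}
Given $X$ and the sample, the $\zeta_t$ are independent and symmetric, and $\sum_t\E\zeta_t^2=n$. Fix $\lambda>0$ and condition further on their absolute values. The terms with $|\zeta_t|\leq\lambda$ contribute at most $\lambda\beta$, by contraction. The other terms contribute at most $\sum_t\zeta_t^2/\lambda$. So the last expectation is at most $\lambda\beta+n/\lambda$, and the choice $\lambda=\sqrt{n/\beta}$ proves (a).

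\emph{Part (b).} Let $r^2\triangleq\delta^3K^2/(T|\cY|)$. For each $x$, let $\mathcal N_x$ be an $r$-net of $\{g_{x,x'}:x'\in\cX\}$ as in \eqref{eq:sudakov}. Let $\bar g_{x,x'}\in\mathcal N_x$ be nearest to $g_{x,x'}$, and let $\Delta_{x,x'}\triangleq|g_{x,x'}-\bar g_{x,x'}|$. Then $\Delta_{x,x'}\leq1$ and $\|\Delta_{x,x'}\|_2\leq r$. Dropping the subscript $(X,X')$, we have $\bar g=\Delta$ on the sample, so
\begin{align}
P_Xg\leq P_X\Delta+(P_X-\hat P)\bar g+\hat P\Delta.\label{eq:three}
\end{align}

Since $K\leq T$, the first term is at most $(P_X\Delta^2)^{1/2}\leq r/\sqrt K\leq\delta$.

For the second term, the net depends only on $X$. Hoeffding's maximal inequality and \eqref{eq:sudakov} give
\begin{align*}
\E(P_X-\hat P)\bar g\leq\max_x\sqrt{\frac{\log|\mathcal N_x|}{2n}}\leq C\sqrt{\frac{\beta^2T|\cY|\log3T}{\delta^3K^2n}}.
\end{align*}

For the third term, it suffices to prove $\E\Delta(t_i)\leq2\delta$ for each $i$. Condition on $V$ and on all $z_j$ with $j\neq i$, and let $\nu$ be the resulting law of $X$. For $z=(t,y)$, put
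\begin{align*}
Q_x(z)\triangleq P_x(t)\mathbf 1\{y_x(t)=y\},\qquad\bar Q(z)\triangleq\sum_x\nu(x)Q_x(z).
\end{align*}
Given $X$, the observation $z_i$ is independent of what we conditioned on. So $z_i$ has conditional law $\bar Q$, and by Bayes' rule the conditional law of $(X,z_i,X')$ is
\begin{align*}
\nu(x)\nu(x')\frac{Q_x(z)Q_{x'}(z)}{\bar Q(z)}.
\end{align*}
Call $z$ \emph{rare} if $\bar Q(z)<\delta/(T|\cY|)$. Then $z_i$ is rare with probability at most $\delta$. On the other hand,
\begin{align*}
\E\big[\Delta(t_i)^2\,\mathbf 1\{z_i\text{ is not rare}\}\big]
\leq\frac{T|\cY|}\delta\sum_{x,x'}\nu(x)\nu(x')\sum_tP_x(t)P_{x'}(t)\Delta_{x,x'}(t)^2
\leq\frac{T|\cY|r^2}{\delta K^2}=\delta^2.
\end{align*}
By the Cauchy--Schwarz inequality, $\E\Delta(t_i)\leq\delta+\delta$. Substituting the three bounds into \eqref{eq:three} proves (b).

\section{Proof of Lemma \ref{lem:net}}\label{app:net}
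\emph{Step 1: Reduction to counting errors.}
By homogeneity, we may assume that $d\in[0,2]^T$ and $b_F(d)\leq1$. Round each $d_t$ down to $\hat d_t\in\cD$. Then $b_F(\hat d)\leq1$ and $\|f-h\|_d^2\leq4\|f-h\|_{\hat d}^2+1/T$ for all $f,h\in[0,1]^T$. Also $1/T\leq\sqrt Tk^{-3/2}$. It therefore suffices to achieve $\|f-h\|_d^2\leq4\sqrt Tk^{-3/2}$ for the profiles $d\in\cD^T$ with $b_F(d)\leq1$. Only these profiles are considered below.

For $j\geq0$, define
\begin{align*}
\alpha_j\triangleq\frac{2^{-j}}k,\qquad E_j(d,f,h)\triangleq\{t:d_t|f_t-h_t|>\alpha_j\}.
\end{align*}
Let $K_0\triangleq1$, and let $K_j\triangleq\lceil2^j\sqrt{Tk}\,\rceil$ for $j\geq1$. We will construct $\cH$ so that each pair $(d,f)$ has an $h\in\cH$ with
\begin{align}
|E_j(d,f,h)|<K_j\qquad\text{for all }j\geq0.\label{eq:goal}
\end{align}
This is enough, since then $E_0$ is empty and
\begin{align*}
\|f-h\|_d^2\leq\sum_{j\geq1}\alpha_{j-1}^2\,2^j\sqrt{Tk}=4\sqrt Tk^{-3/2}.
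\end{align*}
Condition \eqref{eq:goal} is automatic outside $\mathcal J\triangleq\{j\geq0:K_j\leq T\}$. We have $J\triangleq|\mathcal J|\lesssim1$, and $\alpha_j\geq1/T$ for $j\in\mathcal J$.

\emph{Step 2: Weak approximation of a random instance.}
For $j\in\mathcal J$, let $\mathcal P_j$ be the set of distributions on $[T]$ whose masses are all at most $1/K_j$. By the usual volume argument, it contains an $\ell_1$-net $\mathcal P_j^0$ of radius $1/(8J)$ and size at most $(1+16J)^T$. An \emph{instance} is a tuple $x=(d,f,(P_j)_{j\in\mathcal J})$ with $f\in F$ and $P_j\in\mathcal P_j^0$. The set $\cX_0$ of instances satisfies $\log|\cX_0|\lesssim T$. We say that $f'\in F$ \emph{serves} $x$ if
\begin{align*}
\sum_{j\in\mathcal J}P_j\big(E_j(d,f,f')\big)\leq\frac18.
\end{align*}

Let $\psi(u)\triangleq\min\{1,(8\,\mathrm{dist}(u,\mathbb Z)-1)_+\}$. This function is $8$-Lipschitz. It equals $0$ when $\mathrm{dist}(u,\mathbb Z)\leq1/8$, and it equals $1$ when $\mathrm{dist}(u,\mathbb Z)\geq1/4$. A \emph{test} is a pair $(j,\sigma)$ with $j\in\mathcal J$, $\sigma\in\{2\alpha_j,4\alpha_j,8\alpha_j,\ldots\}$ and $\sigma\leq8$. The number of tests is $L\lesssim1$. If $\alpha_j<|u|\leq2$, some test $(j,\sigma)$ has $|u|/\sigma\in(1/4,1/2]$. Consequently,
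\begin{align}
\mathbf 1\{|u|>\alpha_j\}\leq\sum_{\sigma:\ (j,\sigma)\text{ is a test}}\psi(u/\sigma)\qquad(|u|\leq2).\label{eq:tests}
\end{align}

For a given test, and for instances $x=(d,f,(P_j))$ and $x'=(d',f',(P'_j))$, put
\begin{align*}
P_x\triangleq P_j,\qquad y_x(t)\triangleq\big(d_t,\ \lfloor8d_tf_t/\sigma\rfloor\bmod8\big),\qquad g_{x,x'}(t)\triangleq\psi\big(d_t(f_t-f'_t)/\sigma\big).
\end{align*}
The label set has size $|\cY|=8|\cD|\lesssim1$. If $y_x(t)=y_{x'}(t)$, then $d_t=d'_t$ and $d_t(f_t-f_t')/\sigma$ is within $1/8$ of an integer, so $g_{x,x'}(t)=0$. For fixed $x$, the value $g_{x,x'}(t)$ is an $(8/\sigma)$-Lipschitz function of $d_tf'_t$. By contraction and $b_F(d)\leq1$, \eqref{eq:assume} holds with $\beta=2^{j+2}k\geq8/\sigma$.

Now let $X$ be uniform on any nonempty $\cX\subseteq\cX_0$. Given $X$, draw an independent labeled sample of size $n$ for each test, and let $Z$ be the collection of these samples. Draw $X'$ from the law of $X$ given $Z$. Lemma \ref{lem:post} applies to each test, with the other samples as side information.

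Put $\delta=1/(64L)$. For $j=0$, we use part (a) with $\beta=4k$. For $j\geq1$, we use part (b), where $\beta^2T/K_j^2\leq16k$. Hence there is an $n\lesssim k$ for which every test has mean error at most $4\delta=1/(16L)$. By \eqref{eq:tests} and Markov's inequality, the element $f'$ of $X'$ serves $X$ with probability at least $1/2$.

\emph{Step 3: Weak approximation of all instances.}
Given $Z$, the instances $X$ and $X'$ are independent. So we can replace $f'$ by a deterministic function of $Z$ without lowering the probability of success. Since $Z$ takes at most $(T|\cY|)^{nL}$ values, some set of at most this many elements of $F$ serves at least half of $\cX$.

We start from $\cX=\cX_0$ and repeat this with the instances that are not yet served. After at most $1+\log_2|\cX_0|$ repetitions, we obtain a set $\mathcal G\subseteq F$ with $\log|\mathcal G|\lesssim k$ that serves every instance. By the choice of the nets $\mathcal P_j^0$, every pair $(d,f)$ satisfies
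\begin{align}
\max_{(P_j)\in\prod_j\mathcal P_j}\ \min_{f'\in\mathcal G}\ \sum_{j\in\mathcal J}P_j\big(E_j(d,f,f')\big)\leq\frac14.\label{eq:weak}
\end{align}

\emph{Step 4: Medians.}
Let $r$ be the least positive odd integer with $TJe^{-r/8}<1$. Let $\cH$ be the set of coordinatewise medians of $r$-tuples from $\mathcal G$. Then $\log|\cH|\leq r\log|\mathcal G|\lesssim k$, and $\cH$ is binary if $F$ is.

Fix $(d,f)$. By \eqref{eq:weak} and the minimax theorem, there is a distribution $\nu$ on $\mathcal G$ such that the functions $q_j(t)\triangleq\nu\{f':t\in E_j(d,f,f')\}$ satisfy $Pq_j\leq1/4$ for all $j\in\mathcal J$ and $P\in\mathcal P_j$. Fewer than $K_j$ rounds have $q_j(t)>1/4$, since otherwise the uniform distribution on $K_j$ of them would violate this bound.

Draw $r$ elements independently from $\nu$. If $q_j(t)\leq1/4$, Hoeffding's inequality shows that, with probability at least $1-e^{-r/8}$, more than half of them satisfy $d_t|f_t-f'_t|\leq\alpha_j$. By a union bound, some $r$-tuple has this property for all such pairs $(t,j)$. Its median $h$ satisfies $d_t|f_t-h_t|\leq\alpha_j$ for all these pairs, which proves \eqref{eq:goal}.

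\section{Proof of Lemma \ref{lem:chain}}\label{app:chain}
Let $k_j\triangleq2^jT^{1/3}$, and let $I\geq0$ be the largest index with $k_I\leq T$. For $0\leq j\leq I$, let $\cH_j\subseteq\mathcal V^T$ be the product of the $B$ sets that Lemma \ref{lem:net} gives for $F^{(1)},\ldots,F^{(B)}$ with $k=k_j$. Let $\cH_{I+1}=F$, and let $\cH_{-1}$ consist of one fixed element of $F$. Then $\log|\cH_j|\lesssim Bk_j$ for $-1\leq j\leq I+1$, where the last case uses $k_{I+1}>T$.

Let $f$ maximize $G$ over $F$, and let $h_j\in\cH_j$ be nearest to $f$ in $\|\cdot\|_d$, with $h_{I+1}=f$. Since $\sqrt Tk_j^{-3/2}=2^{-3j/2}$, we have
\begin{align*}
\|f-h_j\|_d^2\leq17B\beta^2\,2^{-3j/2}\qquad(-1\leq j\leq I+1).
\end{align*}
This follows from Lemma \ref{lem:net} for $0\leq j\leq I$, and from \eqref{eq:diam} for $j=-1$. Hence $\|h_j-h_{j-1}\|_d^2\leq CB\beta^22^{-3j/2}$.

Sum \eqref{eq:subg} over the deterministic set $\cH_j\times\cH_{j-1}$ and apply Jensen's inequality. For every $\lambda>0$, this gives
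\begin{align*}
\E\big[G(h_j)-G(h_{j-1})\big]\leq\frac\lambda2\,\E\|h_j-h_{j-1}\|_d^2+\frac{\log(|\cH_j||\cH_{j-1}|)}\lambda.
\end{align*}
Optimizing over $\lambda$, we get
\begin{align*}
\E\big[G(h_j)-G(h_{j-1})\big]\lesssim B\sqrt{2^{-3j/2}k_j\,\E\beta^2}=2^{-j/4}B\,T^{1/6}\sqrt{\E\beta^2}.
\end{align*}
Summing over $0\leq j\leq I+1$ and using $\E G(h_{-1})=0$ proves the lemma.

\section{Proof of Lemma \ref{lem:ghost}}\label{app:ghost}
\emph{Step 1: A separating family.}
Let $\mathcal U$ and $\mathcal A$ be nonempty families of subsets of $[T]$ with $|U\cap A|\leq q$ for all $U\in\mathcal U$ and $A\in\mathcal A$. We claim that there is a family $\mathcal C$ with $\log|\mathcal C|\lesssim q$ such that every pair $(U,A)$ has a set $\Gamma\in\mathcal C$ with
\begin{align}
U\subseteq\Gamma,\qquad|\Gamma\cap A|\leq q.\label{eq:container}
\end{align}
This is an instance of the disambiguation bound of \cite{ahhm}, whose argument we recall.

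To each pair, associate the partial function that is $1$ on $U$, $0$ on $A\setminus U$, and undefined elsewhere. A class of partial functions \emph{shatters} a set if it realizes every binary pattern on it. A set shattered by our class lies inside some $U$ and inside some $A$, so it has at most $q$ elements.

For a subclass $\mathbb H$, let $\mathrm{sh}(\mathbb H)\leq(T+1)^q$ be the number of sets that it shatters, and let $\mathbb H_{t,y}$ consist of its members with value $y$ at $t$. A set shattered by $\mathbb H_{t,y}$ does not contain $t$. If a set is shattered by both $\mathbb H_{t,0}$ and $\mathbb H_{t,1}$, then its union with $\{t\}$ is shattered by $\mathbb H$. Thus $\mathrm{sh}(\mathbb H)\geq\mathrm{sh}(\mathbb H_{t,0})+\mathrm{sh}(\mathbb H_{t,1})$.

We extend a given partial function to a total one as follows. Start with the whole class as $\mathbb H$, and scan $t=1,\ldots,T$. Let $y$ maximize $\mathrm{sh}(\mathbb H_{t,y})$, with ties broken towards $0$. If the given function has value $1-y$ at $t$, output $1-y$ and replace $\mathbb H$ by $\mathbb H_{t,1-y}$. Otherwise, output $y$ and keep $\mathbb H$.

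Each replacement at least halves $\mathrm{sh}(\mathbb H)$, which stays at least $1$ because $\mathbb H$ contains the given function. So there are at most $q\log_2(T+1)$ replacements, and their positions determine the output. Let $\mathcal C$ be the family of supports of the outputs. Then $|\mathcal C|\leq(T+1)^{q\log_2(T+1)}$. The support $\Gamma$ obtained from $(U,A)$ contains $U$ and satisfies $\Gamma\cap A=U\cap A$, which gives \eqref{eq:container}.

\emph{Step 2: Level sets.}
We have $d_t\leq2b(d)\leq2$ almost surely, and therefore also $d_t'\leq2$. Hence $b(d')\leq T$. The map $x\mapsto b(x_+)$ is sublinear on $\R^T$, so $b(x)=\max_{w\in\mathcal W}\langle w,x\rangle$ on $\R_+^T$, where $\mathcal W$ is the compact set that this map supports. Evaluating the map at $\pm e_t$ shows that $\mathcal W\subseteq[0,1/2]^T$.

Write $U_\alpha(x)\triangleq\{t:x_t\geq\alpha\}$. The rounds with $w_t<1/T$ or $d_t'<1/T$ contribute at most $3$ to $\langle w,d'\rangle$. Therefore
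\begin{align}
b(d')\leq3+4\sum_{\alpha,\omega\in\cD\setminus\{0\}}\alpha\omega\max_{w\in\mathcal W}|U_\omega(w)\cap U_\alpha(d')|.\label{eq:levels}
\end{align}

Fix $\alpha$ and $\omega$, and let $q=1/(\alpha\omega)\geq1/4$. The deterministic families
\begin{align*}
\mathcal U=\{U_\omega(w):w\in\mathcal W\},\qquad\mathcal A=\{U_\alpha(x):x\in\R_+^T,\ b(x)\leq1\}
\end{align*}
satisfy the hypothesis of Step 1, because $\langle w,x\rangle\leq1$. Let $\mathcal C$ be the resulting family, and put $A=U_\alpha(d)$ and $A'=U_\alpha(d')$.

Given the past, the events $t\in A$ and $t\in A'$ are independent and have a common probability $p$. Since $(1+p/2)(1-p/2)\leq1$, every fixed set $\Gamma$ satisfies
\begin{align*}
\E\big[(3/2)^{|\Gamma\cap A'|}\,2^{-|\Gamma\cap A|}\big]\leq1.
\end{align*}
By Markov's inequality and a union bound, outside an event of probability at most $(T|\cD|)^{-2}$,
\begin{align*}
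|\Gamma\cap A'|\log\tfrac32\leq|\Gamma\cap A|\log2+\log\big(|\mathcal C|T^2|\cD|^2\big)\qquad\text{for all }\Gamma\in\mathcal C.
\end{align*}
Since $A\in\mathcal A$, \eqref{eq:container} then gives $|U\cap A'|\lesssim q$ for all $U\in\mathcal U$.

A union bound over $\alpha$ and $\omega$, together with \eqref{eq:levels}, shows that $b(d')\lesssim1$ outside an event of probability at most $T^{-2}$. Since $b(d')\leq T$, we conclude that $\E\,b(d')^2\lesssim1$.

\section{Proof of Lemma \ref{lem:value}}\label{app:value}
The expression in \eqref{eq:value} is bounded and affine in $p$, and the simplex is compact and convex. The minimax theorem gives
\begin{align*}
\Phi_{t-1}(l_{1:t-1})=\sup_Q\Big\{\min_m\E_{l_t\sim Q}\,l_{t,m}+\E_{l_t\sim Q}\,\Phi_t(l_{1:t})\Big\},
\end{align*}
where $Q$ ranges over the finitely supported laws on admissible continuations. Fix $\eta>0$, and choose for each history a law $Q$ that is within $\eta/T$ of the supremum. In round $t$, draw $l_t$ and $l_t'$ independently from the law chosen for $l_{1:t-1}$, and let $\bar l_t$ be its mean. Then $\E[l'_t\mid l_{1:T}]=\bar l_t$. Unrolling the recursion and applying Jensen's inequality, we get
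\begin{align}
\Phi_0-\eta\leq\E\Big[\sum_t\min_m\bar l_{t,m}-\min_{S\in\cS}\sum_tl_{t,s_t}\Big]\leq\E\max_{S\in\cS}\sum_t(\bar l_{t,s_t}-l_{t,s_t})\leq\E\max_{S\in\cS}\sum_t(l'_{t,s_t}-l_{t,s_t}).\label{eq:sym}
\end{align}

Let $\mathcal V=\{0,1\}^B$, let $\iota:\mathcal V\to[M]$ be a left inverse of the code $c$, and let $F\subseteq\mathcal V^T$ be the image of $\cS$ under $c$. Its projections are the classes in \eqref{eq:b}, each of size at most $2^T$. The right side of \eqref{eq:sym} equals $\E\max_{f\in F}G(f)$, where
\begin{align*}
G(u)\triangleq\sum_t\big(l'_{t,\iota(u_t)}-l_{t,\iota(u_t)}\big).
\end{align*}

Let $d$ and $d'$ be the profiles of $l$ and $l'$. For fixed $u$ and $u'$, the $t$-th term $\xi_t$ of $G(u)-G(u')$ is symmetric given the past, and $|\xi_t|\leq(d_t+d'_t)|u_t-u'_t|$. As in \cite{pena}, symmetry gives
\begin{align*}
\E\big[e^{\lambda\xi_t-\lambda^2\xi_t^2/2}\,\big|\,\text{past}\big]=\E\big[\cosh(\lambda\xi_t)e^{-\lambda^2\xi_t^2/2}\,\big|\,\text{past}\big]\leq1.
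\end{align*}
Hence \eqref{eq:subg} holds for the profile $d+d'$. By \eqref{eq:sandwich}, Lemma \ref{lem:chain} applies with $\beta=b(d+d')\leq1+b(d')$, and Lemma \ref{lem:ghost} gives $\E\beta^2\lesssim1$. Thus $\Phi_0-\eta\lesssim BT^{1/6}$, and we let $\eta\to0$.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
At the start of round $t$, we have $b_{t-1}\leq\theta$. By the monotonicity and homogeneity of $b$, the history $\hat l_{1:t-1}$ is admissible, so the algorithm is well defined.

Fix $S\in\cS$, and let $\tau_1<\tau_2<\cdots$ be the rounds in which $\theta$ is updated. Before the first update, all ranges are zero and there is no regret. By \eqref{eq:sandwich}, round $\tau_i$ contributes at most $d_{\tau_i}\leq2b_{\tau_i}$ to the regret against $S$.

Consider the rounds after $\tau_i$ and before the next update, or up to $T$ if there is none. In these rounds, $\theta=2b_{\tau_i}$. Their rescaled losses, padded with zeros on both sides, form an admissible sequence on which we play $p^*$. So they contribute at most $2b_{\tau_i}\Phi_0$.

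Since $b_{\tau_{i+1}}>2b_{\tau_i}$, we have $\sum_ib_{\tau_i}\leq2b(d(l))$. Therefore
\begin{align*}
R(l)\leq4(1+\Phi_0)\,b(d(l)).
\end{align*}
The theorem follows from Lemma \ref{lem:value} and \eqref{eq:sandwich}.

\section{Proof of Corollary \ref{cor:dec}}\label{app:dec}
We write $T=N$. For the lower bound, take $v_t=(f_t^u)_u$ with the maximum norm, as in Section \ref{sec:example}. Let $t_s=s$ and $a_s=\mathbf 1\{s\in A^u\}$, where $u$ is generated as in the proof of Theorem \ref{thm:lower}. The left side is at least $k^{3/2}/\sqrt8$ by \eqref{eq:gain}. The expectation on the right is at most $7k$ by Lemma \ref{lem:oracle}.

For the upper bound, we may assume that $\|v_t\|=1$ for all $t$. Let $Y=\sum_s\eps_sa_sv_{t_s}$. Let $\bar F\subseteq[0,1]^T$ consist of the vectors $((1+\phi(v_t))/2)_{t\leq T}$, where $\phi$ ranges over the dual unit ball. Define
\begin{align*}
G(f)\triangleq\sum_s\eps_sa_sf_{t_s},\qquad d_t^2\triangleq\sum_{s:\,t_s=t}a_s^2,\qquad\beta\triangleq b_{\bar F}(d)=\frac12\,\E_{\eps'}\Big\|\sum_t\eps'_td_tv_t\Big\|.
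\end{align*}
Then $\E\|Y\|=2\,\E\sup_{\bar F}G$ and $\beta\geq\|d\|_\infty/2$. Condition \eqref{eq:subg} holds as in Appendix \ref{app:value}.

Choose $F\subseteq\bar F$ with one element for each attained value of $(\lfloor Tf_t\rfloor)_{t\leq T}$, so that $|F|\leq(T+1)^T$. Replacing $\bar F$ by $F$ lowers $\E\sup G$ by at most
\begin{align*}
\frac1T\sum_t\E|G(e_t)|\leq\max_t\sqrt{\E d_t^2}\leq2\sqrt{\E\beta^2}.
\end{align*}
Lemma \ref{lem:chain} now gives
\begin{align}
\E\|Y\|\lesssim T^{1/6}\sqrt{\E\beta^2}.\label{eq:l2}
\end{align}

To pass to the first moment, let $\beta_s$ be defined like $\beta$ from the first $s$ terms. It is nondecreasing in $s$ and is determined by $\eps_1,\ldots,\eps_{s-1}$. The terms with $\beta_s=0$ vanish. For $r\in\mathbb Z$, let $Y_r$ be the sum of the terms with $2^{r-1}<\beta_s\leq2^r$. The value of $\beta$ for this sum is at most $2^r$. We apply \eqref{eq:l2} to $Y_r$, conditionally on the first $s$ with $\beta_s>2^{r-1}$ and on the signs before it. This yields
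\begin{align*}
\E\|Y\|\leq\sum_r\E\|Y_r\|\lesssim T^{1/6}\sum_r2^r\,\Prb(\beta>2^{r-1})\leq4T^{1/6}\,\E\beta.
\end{align*}

Finally, fix $\eps$. The sums $\zeta_t=\sum_{s:\,t_s=t}\eps'_sa_s$ are independent and symmetric, and $\E_{\eps'}|\zeta_t|\geq d_t/\sqrt2$. Jensen's inequality over their absolute values and the monotonicity of $b_{\bar F}$ give $\E_{\eps'}\|\sum_t\zeta_tv_t\|\geq\sqrt2\,\beta$. Averaging over $\eps$ completes the proof.

\section{Proof of Corollary \ref{cor:sup}}\label{app:sup}
Let $-\xi_s\in[-1,1]$ be a subgradient of the loss at $\hat y_s$. The regret is at most $\sup_f\sum_s\xi_s(f(x_s)-\hat y_s)$. Write $\mathfrak R(x_{1:n})\triangleq\E_{\eps'}\sup_f\sum_s\eps'_sf(x_s)$, and define
\begin{align*}
\Psi_n\triangleq\sup_{f\in\mathcal F}\sum_s\xi_sf(x_s)-2\rho_N\mathfrak R(x_{1:n}),\qquad\Psi_{s-1}\triangleq\max_{x_s}\ \frac12\big(\Psi_s|_{\xi_s=1}+\Psi_s|_{\xi_s=-1}\big).
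\end{align*}
Each $\Psi_s$ is convex in $\xi_1,\ldots,\xi_s$. So the prediction $\hat y_s=(\Psi_s|_{\xi_s=1}-\Psi_s|_{\xi_s=-1})/2$ ensures that $\Psi_s\leq\Psi_{s-1}+\xi_s\hat y_s$. The regret is therefore at most $\Psi_0+2\rho_N\mathfrak R(x_{1:n})$.

The number $\Psi_0$ is the mean of $\Psi_n$ when $\xi_s=\eps_s$ and each $x_s$ is a suitable function of the earlier signs. Apply Corollary \ref{cor:dec} to the vectors $v_x=(f(x)-f'(x))_{f,f'\in\mathcal F}$ with the supremum norm. We get
\begin{align*}
\E\sup_f\sum_s\eps_sf(x_s)\leq\E\Big\|\sum_s\eps_sv_{x_s}\Big\|\leq\rho_N\,\E\Big\|\sum_s\eps'_sv_{x_s}\Big\|=2\rho_N\,\E\,\mathfrak R(x_{1:n}).
\end{align*}
Thus $\Psi_0\leq0$, which proves the upper bound.

For the lower bound, take the class $\{f^u\}$ of Section \ref{sec:example} with $T=N$. Present the $k^2$ points $t\in A^u$ in order, with the losses $\hat y\mapsto-\eps_t\hat y$, where $u$ is generated as in the proof of Theorem \ref{thm:lower}. The mean regret is at least $k^{3/2}/\sqrt8$ by \eqref{eq:gain}, while $\mathfrak R\leq7k$ by Lemma \ref{lem:oracle}.

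\section{Proof of Lemma \ref{lem:oracle}}\label{app:oracle}
Fix $u$, and let $Y_j$ be the sum of $\eps_tf_t^u$ over the first $j$ stages. This is a martingale with $\E Y_k^2\leq k^2$, so Doob's inequality gives $\E\max_j|Y_j|\leq2k$.

Consider the sum $\sum_{t\in A^u}\eps_tf_t^{u'}$. For $u'=u$, it equals $Y_k$. Otherwise, let $j^*$ be the first position in which $u$ and $u'$ differ. The stages before $j^*$ contribute $Y_{j^*-1}$. In absolute value, stage $j^*$ contributes at most $k$, and the later stages contribute at most $4k$ by Lemma \ref{lem:code}. This proves the first claim.

For the second claim, we use the classical forecaster of \cite{cover,cesa1999}. Let $d=\mathbf 1_{A^u}$ and $x_t=l_{t,1}-l_{t,2}\in[-d_t,d_t]$. If we select expert $2$ with probability $q_t$ and expert $1$ otherwise, the regret is $\max_{u'}\sum_tx_tf_t^{u'}-\sum_tx_tq_t$. Define
\begin{align*}
\Psi_t\triangleq\E\max_{u'}\Big(\sum_{s\leq t}x_sf_s^{u'}+\sum_{s>t}\eps_sd_sf_s^{u'}\Big).
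\end{align*}
As a function of $x_t$, this is convex with slopes in $[0,1]$. Let $q_t$ be the slope of its chord over $[-d_t,d_t]$, with $q_t=0$ if $d_t=0$. The chord has value $\Psi_{t-1}$ at zero, so $\Psi_t\leq\Psi_{t-1}+x_tq_t$. Summing over $t$, the regret is at most $\Psi_0$, which is at most $7k$ by the first claim.

\end{document}
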